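\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title[Sharp bounds for learning two MNLs]{Sharp sample and query bounds for learning a mixture of two multinomial logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang proposed to learn a mixture of two multinomial logits on $n$ items, to relative accuracy $\eps$, from $O(n^3/\eps^2)$ samples and $3n+O(1)$ queries on slates that omit at most one item. We determine the minimax sample complexity when slates may omit up to $d\le n/2$ items. For a non-uniform mixture it is infinite if $d=1$, and of order $n^9/(d^4\eps^6)$ if $d\ge2$. For the uniform mixture it is of order $n^5\log n/(d^2\eps^4)$. We also show that the optimal number of adaptive exact queries is $2n+O(1)$. Without adaptivity $3n+o(n)$ queries suffice, and the constant $3$ is optimal for the uniform mixture.
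\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the amount of choice data needed to recover two types of users. A multinomial logit (MNL) selects an item from the offered set, or \emph{slate}, with probability proportional to its weight. Mixtures of MNLs are a standard model for a population with different tastes \cite{MT}. Chierichetti, Kumar and Tomkins \cite{CKT} reconstructed uniform mixtures of two MNLs from small slates. For an arbitrary known mixing weight, Tang \cite{Tang} proposed an algorithm based on the full slate and the slates with one item removed. Such data are attractive, because a seller can collect them while keeping almost everything on offer. We ask what the best algorithm can do with them.

Fix a known mixing weight $\mu\in(0,1)$, and write $[n]=\{1,\dots,n\}$ and $x(T)=\sum_{i\in T}x_i$. A \emph{$2$-MNL} is a pair $(a,b)$ of positive probability vectors on $[n]$. It selects $i\in T$ with probability
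\[
D_T(i)=\mu\frac{a_i}{a(T)}+(1-\mu)\frac{b_i}{b(T)}.
\]
If $\mu=1/2$, we identify $(a,b)$ with $(b,a)$. As in \cite{Tang}, the items are taken to be comparable. We fix $K\ge2$ and let
\[
\Theta=\Big\{(a,b):\ \frac1{Kn}\le a_i,b_i\le\frac Kn\ \text{ for all }i\Big\}.
\]
An output $(\hat a,\hat b)$ is \emph{$\eps$-accurate} if $|\hat a_i-a_i|/a_i+|\hat b_i-b_i|/b_i\le\eps$ for all $i$.

Theorem 1.3 of \cite{Tang} asserts that this accuracy is reached with $O(n^3/\eps^2)$ samples and $3n+O(1)$ queries on $n$- and $(n-1)$-slates, provided that $2$-MNLs are identifiable on some fixed universe. We examine the two counts in turn.

A learner chooses slates adaptively and observes one selection each time. Let $N(n,d,\eps)$ be the least total number of samples with which a learner, using slates of size at least $n-d$, is $\eps$-accurate with probability at least $2/3$ at every point of $\Theta$.

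\begin{theorem}\label{thm:samples}
Let $n\ge n_0$, $0<\eps\le\eps_0$ and $1\le d\le n/2$. Then
\[
N(n,d,\eps)\asymp
\begin{cases}
\dfrac{n^9}{d^4\eps^6}&\text{if }\mu\ne1/2\text{ and }d\ge2,\\[10pt]
\dfrac{n^5\log n}{d^2\eps^4}&\text{if }\mu=1/2.
\end{cases}
\]
If $\mu\ne1/2$, then $N(n,1,\eps)=\infty$. Here $n_0$, $\eps_0$ and the implied constants depend only on $\mu$ and $K$.
\end{theorem}

The guarantee in \cite{Tang} therefore needs a non-degeneracy hypothesis, whether its samples are counted in total or per slate. The proof given there also inspects the subsets of a fixed finite set of items. Our indistinguishable pair can be chosen to agree on those as well. Non-degeneracy does not lead to anything better than $n^3/\eps^2$ either: Proposition \ref{prop:local} gives this lower bound near every instance away from the boundary of $\Theta$.

A \emph{query} returns one number $D_T(i)$ exactly, for a slate of any size. Let $Q_{\rm ad}(n)$ be the least number of queries with which a deterministic algorithm recovers every point of $\Theta$. Let $Q_{\rm na}(n)$ be the same number when the queries are fixed in advance.

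\begin{theorem}\label{thm:queries}
Let $\mu\in(0,1)$.
\begin{enumerate}
\item[(i)] For $n\ge4$, we have $2n-2\le Q_{\rm ad}(n)\le2n+6$. The algorithm works for all positive weights, and its slates omit at most two items.
\item[(ii)] We have $Q_{\rm na}(n)\le3n+o(n)$. If $\mu=1/2$ and $n$ is large, then $Q_{\rm na}(n)\ge3n-6\log_2n-8$.
\end{enumerate}
\end{theorem}

The three queries per item in \cite{Tang} are fixed in advance and do not depend on $\mu$. No scheme of this kind can have a leading constant below $3$, whereas adaptivity brings the constant down to $2$.

We now describe the closest earlier work. For the uniform mixture, \cite{CKT} uses $6n+O(1)$ adaptive queries, in the count of \cite{Tang}, or quadratically many non-adaptive ones. Zhao and Xia \cite[Theorem 2(c)]{ZX} give identifiability from slates of size at most four, and they also identify mixtures from $O(n)$ marginal probabilities of partial orders. Generic identifiability is treated in \cite{Tang,ZZLL}, and sharp sample bounds for a single MNL in \cite{CG}. Slates with one item removed are also used to fit Markov chain choice models \cite{BGG}, and Yu, Ma and Zhao \cite{YMZ} find this design inefficient in simulations. We know of no earlier minimax bound for mixtures under such designs.

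Examples with one exceptional item appear in \cite{ZPX,ZX}, where they show that too few items or too short rankings prevent identification. The exponents $4$ and $6$ of $1/\eps$ are familiar from one-dimensional mixtures \cite{Chen,HK}. The main content of Theorem \ref{thm:samples} is the dependence on $n$ and $d$, with an upper bound that covers every degenerate case. The topological step in Theorem \ref{thm:queries} adapts arguments from phase retrieval \cite{WX} and from the work of Frick and Harrison \cite{FH1,FH2}. The matching design uses the complement property of \cite{BCE} and the decomposition of the sphere in \cite{RV}.

Section \ref{sc2} derives the basic identity and records the results we quote. Sections \ref{sc3} and \ref{sc4} prove the two theorems. Section \ref{sc5} lists open problems.

\section{Preliminaries and existing results}\label{sc2}

Constants $c,C>0$ depend only on $\mu,K$ and any parameter shown as a subscript. The norm $\|\cdot\|$ is the maximum norm. Put
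\[
p=\mu a+(1-\mu)b,\quad v=a-b,\quad u_i=v_i/p_i,\quad \sigma=\mu(1-\mu),\quad\kappa=2\mu-1.
\]
Then $p=D_{[n]}$, $a=p+(1-\mu)v$, $b=p-\mu v$ and $v([n])=0$. For $\mu=1/2$, exchanging $a$ and $b$ changes $v$ to $-v$. We index a slate by the set $R$ that it omits, and write
\[
D^R=D_{[n]\setminus R},\quad P_R=1-p(R),\quad t_R=v(R)/P_R,\quad q(t)=1+\kappa t-\sigma t^2.
\]

\begin{lemma}\label{lem:Y}
For $i\notin R$, we have $q(t_R)>0$ and
\begin{equation}\label{eq:Y}
Y_R(i):=\frac1\sigma\Big(\frac{P_RD^R(i)}{p_i}-1\Big)=\frac{t_R(u_i+t_R)}{q(t_R)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=t_R$. The slate has $a$-weight $P_R(1-(1-\mu)t)$ and $b$-weight $P_R(1+\mu t)$, whose product is $P_R^2q(t)$. Hence
\begin{align*}
\frac{P_RD^R(i)}{p_i}&=\mu\frac{1+(1-\mu)u_i}{1-(1-\mu)t}+(1-\mu)\frac{1-\mu u_i}{1+\mu t}\\
&=1+\frac{\sigma(u_i+t)}{1-(1-\mu)t}-\frac{\sigma(u_i+t)}{1+\mu t}
=1+\frac{\sigma t(u_i+t)}{q(t)}.\qedhere
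\end{align*}
\end{proof}

On $\Theta$, for $|R|\le n/2$, the numbers $P_R$, $q(t_R)$ and $nD^R(i)$ lie in $[c,C]$. Relative entropy is at most the $\chi^2$-divergence. So two mixtures in $\Theta$ with the same $p$ satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}(D^R\,\|\,\tilde D^R)\le\frac Cn\sum_{i\notin R}\big(Y_R(i)-\tilde Y_R(i)\big)^2.
\end{equation}
By the chain rule, the relative entropy between the transcripts of an adaptive learner is the expected sum of these divergences over its samples. Distinguishing two models with probability $2/3$ requires this sum to be at least $c$, by Pinsker's inequality. Note also that an $\eps$-accurate output gives each $v_i$ to within $K\eps/n$, up to a common sign if $\mu=1/2$.

Section \ref{sc4} uses three published results.

\begin{theorem}\label{thm:quoted}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Adem, Gitler and James \cite{AGJ}.)} If $r>s\ge2$ and some continuous map $S^s\times S^s\to S^r$ is odd in each variable, then $\mathbb{RP}^s$ immerses in $\mathbb R^r$.
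\item[(ii)] \emph{(Davis \cite{Davis}.)} If $l\ge1$ has $\nu(l)$ ones in its binary expansion, then $\mathbb{RP}^{2(l+\nu(l)-1)}$ does not immerse in $\mathbb R^{4l-2\nu(l)}$.
\item[(iii)] \emph{(Erd\H os and R\'enyi \cite{ER}.)} There are $O(k/\log k)$ subsets of $[k]$ such that each nonzero vector in $\{-1,0,1\}^k$ has a nonzero sum on one of them.
\end{enumerate}
\end{theorem}

\section{Learning $2$-MNL from samples of large slates}\label{sc3}

We start with the hard instances. In each of them, the two types agree on the relative weights of all items but one.

\begin{proof}[Proof of Theorem \ref{thm:samples} (lower bounds)]
For $j\in[n]$ and $|h|\le1/2$, let $M_{j,h}\in\Theta$ have $p$ uniform, $u_j=h$, and $u_i=-h/(n-1)$ for $i\ne j$. The choice is uniform on the full slate and on every slate without $j$. If $j\notin R$ and $|R|=r\le d$, then $t_R=-h\tau_r$, where
\[
\tau_r=\frac r{(n-1)(n-r)}\le\frac{4d}{n^2}.
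\]
For $h\ne0$, Lemma \ref{lem:Y} gives
\begin{equation}\label{eq:hard}
Y_R(j)=-\frac{h^2\tau_r(1-\tau_r)}{q(-h\tau_r)}
=-\frac{\tau_r(1-\tau_r)}{h^{-2}-\kappa\tau_rh^{-1}-\sigma\tau_r^2}.
\end{equation}
The other entries of $Y_R$ equal $-Y_R(j)/(n-r-1)$.

Let $\mu\ne1/2$ and $d=1$. Take $h=1/4$ and define $h'<0$ by $1/h+1/h'=\kappa\tau_1$. By \eqref{eq:hard}, $M_{j,h}$ and $M_{j,h'}$ agree on all permitted slates. For small $\eps$, no output is accurate for both. Thus $N=\infty$.

Let $\mu\ne1/2$ and $d\ge2$, and take $h=4K\eps$. An accurate output distinguishes $M_{j,h}$ from $M_{j,-h}$. Their values of $Y_R(j)$ differ by at most $Ch^3\tau_r^2$. By \eqref{eq:KL}, each sample contributes at most $C\eps^6d^4/n^9$ to the relative entropy. This gives the bound.

Let $\mu=1/2$, with the same $h$. An accurate output under $M_{j,h}$ identifies $j$. Each sample contributes at most $C\eps^4d^2/n^5$ to the relative entropy from $M_{j,h}$ to $M_{j,0}$, and the latter model does not depend on $j$. Fano's inequality gives $CN\eps^4d^2/n^5\ge\frac23\log n-\log2$.
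\end{proof}

Weaker bounds hold without any special structure.

\begin{proposition}\label{prop:local}
Let $d\le n/2$ and let $\eps$ be small.
\begin{enumerate}
\item[(i)] Suppose that all weights of the mixture $(p,v)$ lie in $[2/(Kn),K/(2n)]$. A learner that succeeds at every $(p,\tilde v)$ with $\|\tilde v-v\|\le3K\eps/n$ needs at least $cn^3/(d^2\eps^2)$ samples.
\item[(ii)] If $(p,v)$ and $(p,-v)$ both lie in $\Theta$, distinguishing them takes at least $cn^4/d^4$ samples.
\end{enumerate}
\end{proposition}

\begin{proof}
Recall that $|t_R|\le Cd/n$. For (i), fix $\lfloor n/2\rfloor$ disjoint pairs $\{i,j\}$. For each pair put $\tilde v=v\pm3K\eps(e_i-e_j)/n$, with the sign for which $|\tilde v_i|=|v_i|+3K\eps/n$. The learner distinguishes $v$ from $\tilde v$. By \eqref{eq:Y} and \eqref{eq:KL}, a sample contributes at most $C\eps^2d^2/n^3$, plus $C\eps^2/n^2$ if $R$ meets the pair. Each $R$ meets at most $d$ pairs, so the average contribution over the pairs is at most $C\eps^2d^2/n^3$.

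For (ii), changing the sign of $v$ changes each $Y_R(i)$ by at most $Ct_R^2$. Now apply \eqref{eq:KL}.
\end{proof}

The matching learner first estimates $vv^{\mathsf T}$ and then decides the sign of $v$. We will choose a small constant $\theta$, and then a much smaller constant $\alpha$. Since $N$ is nonincreasing in $d$, we may assume that $\delta:=d/n\le\alpha$. In particular $1/n\le\alpha$.

Let $R$ be a uniformly random $d$-subset of $[n]$. For $i\ne j$, define
\begin{gather*}
A_i=\E[P_RY_R(i)\mid i\notin R],\qquad A_{ij}=\E[P_RY_R(i)\mid i\notin R,\ j\in R],\\
\Gamma_{ii}=-\frac{n-1}d\,p_iA_i,\qquad\Gamma_{ij}=p_i(A_{ij}-A_i).
\end{gather*}
With $p$ fixed, the right side of \eqref{eq:Y} makes these smooth functions of $v$ on the convex set $V=\{v:v([n])=0,\ \|v\|\le K/n\}$. Indeed $|t_R|\le C\alpha$ on $V$. For all $i,j$, put $\mathcal E_{ij}(v)=\Gamma_{ij}(v)-v_iv_j$.

\begin{lemma}\label{lem:deriv}
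If $v\in V$ and $x([n])=0$, the derivatives in direction $x$ satisfy
\[
|\partial_x\mathcal E_{ij}(v)|\le C\alpha\|v\|\|x\|\quad(i\ne j),\qquad
|\partial_x\mathcal E_{ii}(v)|\le Cn^{-1/2}\|v\|_2\|x\|.
\]
\end{lemma}

\begin{proof}
Write $P_RY_R(i)=u_iv(R)+H_R$, where
\[
H_R=P_R\psi(u_i,t_R),\qquad\psi(u,t)=t^2(1-\kappa u+\sigma ut)/q(t).
\]
The two conditional means of $v(R)$ are $-\frac d{n-1}v_i$ and $v_j-\frac{d-1}{n-2}(v_i+v_j)$. So $u_iv(R)$ contributes exactly $v_i^2$ to $\Gamma_{ii}$. To $\Gamma_{ij}$ it contributes $v_iv_j$ plus a quadratic form in $v_i,v_j$ with coefficients $O(\alpha)$. It remains to consider
\[
\partial_xH_R=P_R\psi_u(u_i,t_R)\,x_i/p_i+\psi_t(u_i,t_R)\,x(R).
\]
In the relevant range, $|\psi_u|\le Ct^2$, $|\psi_t|+|\psi_{ut}|\le C|t|$ and $|\psi_{tt}|\le C$.

Every $z$ with zero sum satisfies $\E z(R)^2\le\delta\|z\|_2^2$, and conditioning on $i\notin R$ at most doubles this bound. By Cauchy--Schwarz and $\sqrt n\|v\|_2\le K$,
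\[
\E\big[|\partial_xH_R|\bigm| i\notin R\big]\le C\delta\big(n\|v\|_2^2\|x\|+\|v\|_2\|x\|_2\big)\le C\delta\sqrt n\,\|v\|_2\|x\|.
\]
Multiplying by $(n-1)p_i/d$ gives the diagonal bound.

For $i\ne j$, draw $R$ conditioned on $i\notin R$. If $j\in R$, put $R'=R$. Otherwise obtain $R'$ by replacing a uniform element of $R$ with $j$. Then $R'$ has the law used in $A_{ij}$, and
\[
|P_R-P_{R'}|\le C/n,\qquad|t_R-t_{R'}|\le C\|v\|,\qquad|x(R)-x(R')|\le2\|x\|.
\]
Both sets satisfy $|t|\le Cd\|v\|$ and $|x(\cdot)|\le d\|x\|$. Since $n\|v\|\le K$, the bounds on $\psi$ give $|\partial_xH_R-\partial_xH_{R'}|\le Cd\|v\|\|x\|$. Multiplying by $p_i$ finishes the proof.
\end{proof}

Set $\eta=\alpha\delta\eps^2/n$ and
\[
L=\lceil C\eta^{-2}n\log n\rceil\le C_\alpha\frac{n^5\log n}{d^2\eps^4}.
\]
Draw $L$ samples from the full slate. Also draw $L$ independent pairs $(R,I)$, with $R$ uniform as above and $I\sim D^R$. With probability at least $0.9$, these give estimates such that, for all $i\ne j$,
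\begin{equation}\label{eq:bars}
|\hat p_i/p_i-1|\le\eta,\qquad|\hat A_i-A_i|\le C\eta,\qquad|\hat A_{ij}-A_{ij}|\le C\eta/\sqrt\delta.
\end{equation}
The first estimate is Chernoff's bound. For the others, note that $\sigma P_RY_R(i)=P_R^2D^R(i)/p_i-P_R$, and that replacing $p$ by $\hat p$ in this expression costs $O(\eta)$. Given $\hat p$, the only unknown means are those of $\hat P_R^2\mathbf 1\{I=i\}$ and $\hat P_R^2\mathbf 1\{I=i,j\in R\}$. These variables lie in $[0,1]$ and have means of order $1/n$ and $\delta/n$. Chernoff's bound gives relative errors $\eta$ and $\eta/\sqrt\delta$.

Call a mixture in $\Theta$ \emph{admissible} if its own values of $p_i,A_i,A_{ij}$ satisfy \eqref{eq:bars}. We work on the event that the true mixture is admissible. An admissible $(\tilde p,\tilde v)$ then has $\tilde p_i/p_i=1+O(\eta)$, so replacing $\tilde p$ by $p$ changes its $A_i$ and $A_{ij}$ by $O(\eta)$. Therefore
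\begin{equation}\label{eq:Gamma}
|\Gamma_{ij}(v)-\Gamma_{ij}(\tilde v)|\le C\alpha\eps^2/n^2\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:dich}
If $\alpha$ is small enough in terms of $\theta$, every admissible mixture satisfies
\[
\|v-\tilde v\|\le\theta^2\eps/n\qquad\text{or}\qquad\|v+\tilde v\|\le\theta\|v-\tilde v\|.
\]
\end{lemma}

\begin{proof}
Put $x=v-\tilde v$ and $y=v+\tilde v$, and suppose that both inequalities fail. Then $\eps^2/n^2\le\theta^{-5}\|x\|\|y\|$, and every $w$ on the segment $[v,\tilde v]$ has $\|w\|\le\|y\|/\theta$. Let $\bar x=x/\|x\|$ and $\bar y=y/\|y\|$. Since $x_iy_j+x_jy_i=2(v_iv_j-\tilde v_i\tilde v_j)$, Lemma \ref{lem:deriv} and \eqref{eq:Gamma} give
\[
|\bar x_i\bar y_j+\bar x_j\bar y_i|\le\gamma:=C_\theta\alpha\qquad(i\ne j).
\]
We may assume $\gamma\le1/2$. Choose $k$ with $|\bar y_k|=1$. For $j\ne k$ we have $|\bar x_j+\bar x_k\bar y_k\bar y_j|\le\gamma$, so $|\bar x_k|\ge1/2$. Substituting for $\bar x_i$ and $\bar x_j$ gives $|\bar y_i\bar y_j|\le3\gamma$ for distinct $i,j\ne k$.

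Outside two coordinates, the entries of $\bar x$ and $\bar y$ are therefore $O(\sqrt\gamma)$. Hence $n^{-1/2}\|w\|_2\le C_\theta\sqrt\alpha\|y\|$ along the segment. The diagonal bound of Lemma \ref{lem:deriv} and \eqref{eq:Gamma} now give $|\bar x_k\bar y_k|\le C_\theta\sqrt\alpha$. This is a contradiction for small $\alpha$.
\end{proof}

For $\mu\ne1/2$ the sign of $v$ matters. It can be read from a second difference over three suitable slates.

\begin{lemma}\label{lem:sign}
Let $\mu\ne1/2$ and $d\ge2$, and let $\alpha\le\theta$ with $\theta$ small enough. Suppose we know a vector $\hat v$ with
\[
|\hat v_1|=\|\hat v\|\ge\theta\eps/n,\qquad\min_\pm\|v\pm\hat v\|\le3\theta\|\hat v\|.
\]
Then $C_\theta n^9/(d^4\eps^6)$ samples determine the sign of $v_1$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Put $\zeta=\theta^4\eps^3\delta^2/n^2$. We take $\lceil Cn/\zeta^2\rceil$ fresh samples from each of five slates. By Markov's inequality, with probability at least $0.9$ all five empirical laws have $\ell^1$ error at most $\zeta$, and error at most $\zeta/n$ at item $1$. The first two slates are $[n]$ and $[n]\setminus\{1\}$.

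\emph{Step 1: choosing the slates.} On $\{2,\dots,n\}$, put $w=-v/v_1$ and $p'=p/(1-p_1)$. Both vectors sum to $1$, and $\|w\|\le1+C\theta$. With $t=t_{\{1\}}$, Lemma \ref{lem:Y} reads
\[
w=p'+\frac{q(t)}{\sigma t^2}\big(p'-D^{\{1\}}\big).
\]
Here $t^2/q(t)=\hat v_1^2(1+O(\theta))$. Define $\hat w$ by the same formula, with the empirical laws and with $\hat v_1^2$ in place of $t^2/q(t)$. Then $\hat w$ sums to $1$. Since $\zeta/\hat v_1^2\le\theta\delta$,
\begin{equation}\label{eq:w}
|\hat w(B)-w(B)|\le C\theta\big(|w(B)|+\delta\big)\qquad\text{whenever }1\notin B,\ |B|\le d.
\end{equation}

Let $k=\lfloor d/2\rfloor\ge d/3$, and rank the items $2,\dots,n$ by decreasing $\hat w$. Let $R$ contain ranks $1,3,\dots,2k-1$, and let $R'$ contain ranks $2,4,\dots,2k$. Let $M\le1+C\theta$ be the largest entry of $\hat w$, and let $g=(1-M)/(n-2)$ be the mean of the others. Comparing each entry with the next one gives
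\[
\hat w(R)\ge\hat w(R')\ge kg,\qquad\hat w(R)\ge\tfrac12\big(M+(2k-1)g\big).
\]
Put $x=w(R)$ and $y=w(R')$. According as $M\le1/2$ or $M>1/2$, \eqref{eq:w} yields
\begin{equation}\label{eq:cases}
x,y\ge\delta/7,\qquad\text{or}\qquad x\ge1/5\ \text{ and }\ y\ge-C\theta\delta.
\end{equation}

\emph{Step 2: the test.} Let $S=[n]\setminus(\{1\}\cup R\cup R')$ and $U=u_1-v(S)/p(S)$. Since $|v(S)|\le(d+1)\|v\|$, we have $U=u_1(1+O(\alpha))$. For $B\in\{R,R',R\cup R'\}$, Lemma \ref{lem:Y} gives
\[
X_B:=\frac{P_B^2}\sigma\Big(\frac{D^B(1)}{p_1}-\frac{D^B(S)}{p(S)}\Big)=\frac{Uv(B)}{q(t_B)}.
\]
Sampling these three slates estimates $\Xi=X_R+X_{R'}-X_{R\cup R'}$ to within $C\zeta$.

Let $s,s',s''$ be the values of $w(B)/P_B$ at $R,R',R\cup R'$. Between these points, the derivative of $s\mapsto1/q(-v_1s)$ is $\kappa v_1(1+O(\alpha))$. By the mean value theorem,
\[
\Xi=\kappa Uv_1^2\big[c_1x(s''-s)+c_2y(s''-s')\big],\qquad c_1,c_2\in[\tfrac12,2],
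\]
where
\[
s''-s=\frac{y+p(R')s}{P_{R\cup R'}},\qquad s''-s'=\frac{x+p(R)s'}{P_{R\cup R'}}.
\]
Note that $p(R')\ge c\delta$ and $s\ge x$. If $y\ge0$, the bracket is at least $\frac12x(y+c\delta x)$. If $y<0$, then $|y|\le C\theta\delta x$ by \eqref{eq:cases}, and the bracket is at least $(c-C\theta)\delta x^2$. By \eqref{eq:cases}, it is at least $c\delta^2$ in both cases.

So $\Xi$ has the sign of $\kappa v_1$, and $|\Xi|\ge cn|v_1|^3\delta^2\ge c\zeta/\theta$. For small $\theta$, this exceeds the estimation error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samples} (upper bounds)]
For small $\theta$, any admissible mixture with $\|v-\tilde v\|\le3\theta\eps/n$ is $\eps$-accurate.

If $\mu=1/2$, output any admissible mixture. Its two labelings are both admissible, and one of them has $\|v-\tilde v\|\le\|v+\tilde v\|$. That labeling is accurate by Lemma \ref{lem:dich}.

If $\mu\ne1/2$, take an admissible mixture with difference vector $\hat v$. By Lemma \ref{lem:dich}, either $\|v-\hat v\|\le\theta^2\eps/n$ or $\|v+\hat v\|\le3\theta\|\hat v\|$. If $\|\hat v\|\le\theta\eps/n$, this mixture is accurate in both cases, and we output it. Otherwise relabel the items so that $|\hat v_1|=\|\hat v\|$, and apply Lemma \ref{lem:sign}. Output any admissible mixture for which $\tilde v_1$ has the sign found. The second alternative of Lemma \ref{lem:dich} would give $|v_1|\le\|v+\tilde v\|\le3\theta\|v\|$, which contradicts $|v_1|\ge(1-C\theta)\|v\|$. So the output is accurate. The success probability is at least $0.8$, and the cost of Lemma \ref{lem:sign} dominates $L$.
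\end{proof}

The large powers of $n$ come from the restriction on slates. For $\mu\ne1/2$, apply the theorem, with $K^2$ in place of $K$, to $O(n)$ subuniverses of bounded size that contain item $1$ and cover $[n]$. Medians of $O(\log n)$ runs estimate all ratios $a_i/a_1$ and $b_i/b_1$. Thus $O(n\log n/\eps^6)$ samples suffice if small slates are allowed.

\section{Learning $2$-MNL from exact queries}\label{sc4}

Each algorithm in this section spends $n-1$ queries on $p$. Once $p$ is known, a query to $D^R(i)$ is a query to $Y_R(i)$.

\begin{proof}[Proof of Theorem \ref{thm:queries}(i)]
For the lower bound, an adversary maintains a smooth manifold of consistent parameters, starting with the interior of $\Theta$. A query is either locally constant on this manifold or has a regular point. In both cases some answer lowers the dimension by at most one. After $2n-3$ queries, at least a curve remains.

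For the upper bound, put $\omega(t)=t^2/q(t)$, so that $1/\omega(t)=t^{-2}+\kappa t^{-1}-\sigma$. Suppose that $t\ne0$ and that $r\notin\{0,1\}$ is known. Then $\omega(t)$ and $\omega(rt)$ give a nonsingular linear system for $t^{-2}$ and $\kappa t^{-1}$. They determine $t$, up to the permitted sign if $\kappa=0$.

Query the six numbers $Y_{\{j\}}(i)$ with distinct $i,j\in[3]$.

\emph{Case 1: all six vanish.} If $v_1\ne0$, then $u_2=u_3=-t_{\{1\}}\ne0$, which forces $Y_{\{2\}}(3)>0$. So $v_1=0$, and likewise $v_2=v_3=0$. Query $Y_{\{j\}}(1)=\omega(t_{\{j\}})$ for $j=4,5,\dots$ until it is nonzero. If this never happens, then $v=0$. Otherwise query $Y_{\{2,j\}}(1)=\omega(rt_{\{j\}})$, where $r=P_{\{j\}}/P_{\{2,j\}}>1$. This gives $t_{\{j\}}$. The queries $Y_{\{j\}}(i)$, $i>j$, give the remaining $u_i$. The total is at most $2n+3$.

\emph{Case 2: after relabeling, $Y_{\{1\}}$ is nonzero.} Then $t=t_{\{1\}}\ne0$. With $n-3$ more queries, obtain all $y_i=Y_{\{1\}}(i)$, $i\ge2$. Define the unknown $y_1=\omega(t)/p_1$. Then
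\begin{equation}\label{eq:ratio}
u_i/t=y_i/\omega(t)-1\qquad\text{for all }i\in[n].
\end{equation}
Since $\sum_{i\ge2}p_iy_i=0$, there are $i,k\ge2$ with $y_i\ne y_k$. Take $l\notin\{1,i,k\}$, and query $Y_{\{l\}}$ at $1,i,k$. If the answers at $i$ and $k$ agree, then $v_l=0$ and $\omega(t)=y_l$. Otherwise the three answers are the values at $y_1,y_i,y_k$ of a nonconstant affine function, so they determine $y_1$. In both cases we know $\omega(t)$, and hence $u/t$ by \eqref{eq:ratio}.

Next choose $R$ such that $t_R/t\notin\{0,1\}$ and $u$ is not constant off $R$. To do so, take $m$ with $u_m/t<0$. The set $\{m\}$ works unless $u$ is constant off $m$. In that case any $\{1,m'\}$ with $m'\notin\{1,m\}$ works, because $n\ge4$. For some $j\notin R$ with $u_j+t_R\ne0$, query $Y_R(j)=\omega(t_R)(1+u_j/t_R)$. This gives $\omega(t_R)$, hence $t$ and $u$. The total is at most $2n+6$.
\end{proof}

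\begin{proof}[Proof of Theorem \ref{thm:queries}(ii) (lower bound)]
For $\mu=1/2$, a list of $m$ queries returns $(f(a)+f(b))/2$, where $f$ is a smooth map from an open subset of $\mathbb R^{n-1}$ to $\mathbb R^m$. Suppose that the list identifies every mixture. Taking $a=b$ shows that $f$ is injective. By the constant rank theorem, it has rank $n-1$ somewhere. After a translation and a permutation of coordinates, its image therefore contains a graph $\{(z,g(z))\}$ over a ball about $0\in\mathbb R^{n-1}$.

For $x,y$ on a small sphere about $0$, put
\[
G(x,y)=g(x+y)+g(-x-y)-g(x-y)-g(y-x).
\]
The unordered pairs $\{\pm(x+y)\}$ and $\{\pm(x-y)\}$ represent different mixtures whose first $n-1$ answers agree. Hence $G$ never vanishes. It is odd in each variable, and normalizes to a map $S^{n-2}\times S^{n-2}\to S^{m-n}$.

By Theorem \ref{thm:quoted}(i), $\mathbb{RP}^{n-2}$ immerses in $\mathbb R^r$ with $r=\max(m-n,n-1)$. Take $l=\lfloor n/2\rfloor-\lceil\log_2n\rceil$, so that $2(l+\nu(l)-1)\le n-2$. Theorem \ref{thm:quoted}(ii) gives $r>4l-2\nu(l)\ge2n-6\log_2n-8$. For large $n$ this forces $r=m-n$.
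\end{proof}

We turn to the non-adaptive designs. To \emph{probe} a nonempty set $B\subseteq\{4,\dots,n\}$, query $D_T(i)$ for all unions $T$ of the blocks $\{1\},\{2\},\{3\},B$ and all $i\in T\cap[3]$. This costs at most $24$ queries. It gives every choice probability of the four-item mixture in which $B$ is merged into one item. By Theorem \ref{thm:queries}(i), it determines that mixture.

Both designs query $p$ and probe $\{4,\dots,n\}$. Suppose that $(a,b)$ and $(\tilde a,\tilde b)$ give the same answers. After relabeling the types if $\mu=1/2$, their weights agree on $[3]$. Put $x=v-\tilde v$ and $r=a_1/b_1$.

\begin{lemma}\label{lem:probe}
\leavevmode
\begin{enumerate}
\item[(i)] If the mixtures agree on the probe of $B$, and $\mu\ne1/2$ or $r\ne1$, then $x(B)=0$.
\item[(ii)] If they agree on $D^R(1)$ and $x(R)\ne0$, then $T=[n]\setminus R$ satisfies
\begin{equation}\label{eq:conic}
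a(T)\tilde a(T)=r\,b(T)\tilde b(T).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), either $\tilde a(B)=a(B)$, or $\mu=1/2$ and the types are exchanged in the four-item mixture. In the latter case $\tilde a(B)=rb(B)$ and $\tilde b(B)=a(B)/r$. Equality of $p(B)$ then gives $(r-1)(a(B)-rb(B))=0$, so again $\tilde a(B)=a(B)$. Part (ii) follows from
\[
D^R(1)-\tilde D^R(1)=\sigma x(R)\Big(\frac{a_1}{a(T)\tilde a(T)}-\frac{b_1}{b(T)\tilde b(T)}\Big).\qedhere
\]
\end{proof}

For the uniform mixture we use random slates.

\begin{lemma}\label{lem:sets}
Fix $0<\gamma\le1/10$, and let $m=\lceil(2+10\gamma)n\rceil$. There is $\tau>0$ such that, for large $n$, some sets $R_1,\dots,R_m\subseteq\{2,\dots,n\}$ have the following properties. Here $\xi_k=2\cdot\mathbf 1_{R_k}-1$ and the real vectors $x,y,z$ are indexed by $\{2,\dots,n\}$.
\begin{enumerate}
\item[(a)] If $x,y\ne0$, then $x(R_k)y(R_k)\ne0$ for some $k$.
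\item[(b)] If $x\ne0$ and $x(R_k)=0$ for all $k\le\sqrt n$, then $x(R_k)=0$ for at most $(1+\gamma)n$ indices $k$.
\item[(c)] The matrix with rows $(1,\xi_k)$ has operator norm at most $C\sqrt n$.
\item[(d)] For every $z$, at most $m/2+2\gamma n$ indices satisfy $|1+\langle\xi_k,z\rangle|\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that independent uniform subsets work with probability tending to one. Part (c) is the standard norm bound for random sign matrices.

For (a) and (b), fix a large prime $\ell$, and an integer $s$ with $\cos^s(\pi/\ell)\le1/\ell$. Call a vector over $\mathbb F_\ell$ \emph{dense} if it has more than $s$ nonzero entries. Fourier inversion gives $\mathbb P(x(R_k)=0)\le2/\ell$ for dense $x$. For large $\ell$,
\[
\ell^n2^m(2/\ell)^{(1+\gamma)n}\to0.
\]
So we may assume that every dense vector has zero sum on at most $(1+\gamma)n$ of the sets.

By a union bound, we may also assume the following for every $J$ with $|J|\le2s$. Each subset of $J$ occurs as $R_k\cap J$ with frequency $2^{-|J|}+o(1)$, and occurs for some $k\le\sqrt n$. In particular, a nonzero vector that is not dense has zero sum on at most $m/2+o(n)$ sets, and has nonzero sum on one of the first $\sqrt n$.

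A nonzero real solution of a system of equations $x(R_k)=0$ gives a primitive integer solution, and hence a nonzero solution modulo $\ell$. It is therefore enough to prove (a) and (b) over $\mathbb F_\ell$. In (b), $x$ must be dense, and the claim follows. In (a), if either vector is dense, the two vanish on at most $(1+\gamma)n+m/2+o(n)<m$ sets altogether. If neither is dense, every subset of the union of their supports occurs as a trace. Take one common support point if there is one, and otherwise one point from each support.

For (d), multiply the rows $(1,\xi_k)$ by independent signs. This gives independent uniform vectors $\chi_k\in\{\pm1\}^n$. For a Euclidean unit vector $w$, let $Z(w,\rho)$ count the $k$ with $|\langle\chi_k,w\rangle|\le\rho$. It suffices to prove $Z(w,\tau)\le m/2+2\gamma n$ for all $w$. By (c), with $M=1+C/\sqrt\gamma$,
\begin{equation}\label{eq:net}
Z(w,\rho)\le Z(w',M\rho)+\gamma n\qquad\text{if }\|w-w'\|_2\le\rho.
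\end{equation}
For a small absolute constant $\rho_0$, every unit $w$ has $\mathbb P(|\langle\chi_k,w\rangle|\le\rho_0)\le1/2$. If an entry exceeds $\rho_0$ in absolute value, this follows by flipping the corresponding sign. Otherwise it follows from the Berry--Esseen theorem.

Put $\rho=\rho_0/M$. Call $w$ \emph{compressible} if deleting its $\lfloor\sqrt n\rfloor$ largest entries in absolute value leaves Euclidean norm at most $\rho/4$. The compressible vectors have a $\rho$-net of size $e^{o(n)}$. By Hoeffding's inequality, $Z(w',\rho_0)\le m/2+\gamma n$ throughout this net. Then \eqref{eq:net} gives the claim for these vectors whenever $\tau\le\rho$.

For any other $w$, the undeleted entries are at most $n^{-1/4}$ in absolute value and have norm above $\rho/4$. Conditioning on the remaining signs and applying Berry--Esseen gives $\mathbb P(|\langle\chi_k,w\rangle|\le M\tau)\le C_\gamma\tau$ for large $n$. This set of vectors contains a $\tau$-net of size at most $(3/\tau)^n$. The probability that $Z(w',M\tau)\ge m/2$ at some net point is at most
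\[
(3/\tau)^n\,2^m(C_\gamma\tau)^{m/2}.
\]
This tends to zero for small $\tau$, since $m/2\ge(1+5\gamma)n$. Apply \eqref{eq:net} once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:queries}(ii) (upper bound, $\mu=1/2$)]
In addition to the common queries, ask $D^{R_k}(1)$ for $k\le m$, and probe the nonempty sets $R_k\setminus[3]$ for $k\le\sqrt n$. The total is $(3+10\gamma)n+O(\sqrt n)$.

Suppose that two mixtures give the same answers and $x\ne0$. Put $y=v+\tilde v$. For $R=R_k$ with $x(R)\ne0$, equation \eqref{eq:conic} expands to
\begin{equation}\label{eq:flip}
y(R)+u_1P_R=-\tfrac14u_1v(R)\,\tilde t_R.
\end{equation}
If $u_1=0$, then $x_1=y_1=0$ and $x(R_k)y(R_k)=0$ for all $k$. Lemma \ref{lem:sets}(a) gives $y=0$. So the mixtures differ only in their labels.

Suppose that $u_1\ne0$. By Lemmas \ref{lem:probe}(i) and \ref{lem:sets}(b), \eqref{eq:flip} holds for at least $m-(1+\gamma)n\ge m/2+4\gamma n$ indices. Its left side is an affine function of $\xi_k$. Since $y(\{2,\dots,n\})=-2v_1$, its constant term is $u_1(1-p_1)/2$. Positivity of the weights gives $|\tilde t_R|<2$. So there is one vector $z$ such that, for all these indices,
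\[
|1+\langle\xi_k,z\rangle|\le2|v(R_k)|.
\]
Now $2v(R_k)=\langle(1,\xi_k),(-v_1,v_2,\dots,v_n)\rangle$. Lemma \ref{lem:sets}(c) gives $\sum_kv(R_k)^2\le Cn\|v\|_2^2\le C$. Hence $2|v(R_k)|>\tau$ for at most $C/\tau^2$ indices. This contradicts Lemma \ref{lem:sets}(d). Since $\gamma$ is arbitrary, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:queries}(ii) (upper bound, $\mu\ne1/2$)]
In addition to the common queries, ask $D^{\{j\}}(1)$ and $D^{\{2,j\}}(1)$ for $j\ge4$. Split $\{4,\dots,n\}$ into $O(\sqrt n)$ groups of size at most $\sqrt n$. In each group, probe the sets of Theorem \ref{thm:quoted}(iii). The total is $3n+O(n/\log n)$.

Suppose that two mixtures give the same answers and $x_j\ne0$. Put
\[
f^\pm=\tfrac12(a+\tilde a)\pm\tfrac12\sqrt r\,(b+\tilde b),\qquad\Lambda=\tfrac14\big((1-\mu)^2-r\mu^2\big).
\]
For $T=[n]\setminus\{j\}$ and $T'=T\setminus\{2\}$, equation \eqref{eq:conic} becomes
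\[
f^-(T)f^+(T)=f^-(T')f^+(T')=\Lambda x_j^2.
\]
If $\Lambda=0$, then $f^-(T)=0$, so $(1-\mu)/\mu=\sqrt r=1+O(1/n)$. This is false for large $n$. Hence $\Lambda\ne0$, and $f^-(T)-f^-(T')=f^-_2$ gives
\[
x_j^2=-\frac{f^-_2}{\Lambda f^+_2}\,f^+(T)f^+(T').
\]
The first factor does not depend on $j$, and each of the other two is $(1+\sqrt r)(1+O(1/n))$. So all nonzero entries of $x$ have absolute value $x_0(1+O(1/n))$ for one number $x_0>0$.

The sign vector of $x$ has a nonzero sum on some probed set $B$ of size at most $\sqrt n$. Then $|x(B)|\ge x_0(1-O(n^{-1/2}))>0$, contrary to Lemma \ref{lem:probe}(i).
\end{proof}

\section{Conclusion}\label{sc5}

We have found the minimax sample complexity of a $2$-MNL for every bound $d\le n/2$ on the number of omitted items. The hardest mixtures have a single exceptional item. For unequal mixing weights, the dominant cost is deciding which type favors that item. We have also found the leading constant for adaptive exact queries, and for non-adaptive queries in the uniform case. The following questions are not settled here.
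\begin{enumerate}
\item[(i)] For a fixed $\mu\ne1/2$, our results give only $2n-2\le Q_{\rm na}(n)\le3n+o(n)$. Is the constant again $3$?
\item[(ii)] The learner in Section \ref{sc3} searches for an admissible mixture, and we have not bounded its running time. Can the same rates be attained in polynomial time?
\item[(iii)] What are the rates when $\mu$ is unknown?
\end{enumerate}

\end{document}
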